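\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{Adaptive and frozen convergence times\\ of AdapFail algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\L}atuszy\'nski and Rosenthal showed that, under Diminishing Adaptation,
the convergence times of an adaptive MCMC algorithm blow up exactly when
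those of its frozen kernels do. We ask whether they blow up at the same
rate. For reversible kernels that change by a factor of at most $1+R$ per
iteration, we prove that the two times agree up to a horizon of order
$1/(R\sqrt H)$, where $H$ is an entropy parameter. Coupling gives only
$1/\sqrt R$. Beyond the horizon, the algorithm may never converge, or it may
be exponentially faster than \emph{every} kernel available to it. On finite
spaces we find the largest possible gain, up to constants in the exponent.
\end{abstract}

\section{Introduction}

A Markov chain Monte Carlo (MCMC) sampler for a distribution $\pi$ is usually
chosen from a family of kernels $P_\theta$, $\theta\in\Theta$, which all
preserve $\pi$ but converge at very different speeds. An adaptive algorithm
revises this choice as it runs: it moves from $X_n$ with a kernel
$P_{\theta_n}$ selected from the history of the simulation. At any iteration
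$n$ there are therefore two convergence times. The \emph{adaptive} time
$M^A_\eps$ counts the further steps that the algorithm needs to come within
$\eps$ of $\pi$. The \emph{frozen} time $M_\eps$ counts the steps that it
would need if adaptation were switched off.

The Containment condition of \cite{RR} asks that the frozen times be bounded
in probability. Together with Diminishing Adaptation it implies ergodicity.
In \cite{LR}, an algorithm is called \texttt{AdapFail} if its adaptive times
are not bounded in probability, and Theorem~3.3 there shows that under
Diminishing Adaptation this is the same as the failure of Containment. The
result does not say how the two times compare once they are large. Is an
\texttt{AdapFail} algorithm as slow as its current kernel? If not, how much
can be gained or lost by continuing to adapt?

The standard tool for such a comparison is coupling. If successive kernels
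differ by at most $D$ in total variation, then the adaptive and frozen chains
separate within $m$ steps with probability $O(m^2D)$. So the two times agree
up to a horizon of order $D^{-1/2}$. This estimate underlies \cite{RR,LR},
the ergodic theorem without Containment in \cite[Theorem~2.1]{FMP}, and the
quantitative upper bounds in \cite[Theorem~10]{BR}. At the common adaptation
rate $1/n$, it covers convergence times of order $o(\sqrt n)$. Lower bounds
for adaptive algorithms have been obtained from hitting times and conductance
\cite{SW}, and from the tails of $\pi$ \cite{BR}. We look instead for bounds
in terms of the frozen kernel and the speed of adaptation.

We answer the two questions for reversible kernels. Suppose that transition
probabilities change by a factor of at most $1+R$ per iteration, and let $H$
be the entropy parameter defined below; on a finite space one can take
$H=1\vee\log(1/\min_x\pi(x))$. We show that, for every adaptation rule, the
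coupling error $m^2R$ can be replaced by
\[
  mR\sqrt{H\wedge m}.
\]
Thus the two times agree up to order $1/(R\sqrt H)$, and always at least up
to order $R^{-2/3}$. In particular, at adaptation rate $1/n$ an
\texttt{AdapFail} algorithm is still ergodic if its convergence times are
$o(n/\sqrt H)$. Beyond the horizon the loss from adapting can be infinite,
but the gain is limited. On a finite space, the worst-case frozen and
adaptive times $T$ and $T^A$ satisfy
\[
  \log(T/T^A)\;\le\;C\big(1+V+H\min\{V^2,1\}\big),\qquad V=RT^A .
\]
Examples show that the horizon, and both nonconstant terms in this bound,
have the right order.

Both results rest on a perturbation bound for reversible chains which is
uniform in time and involves no mixing time. The usual bounds are
proportional to the mixing time \cite{Mit}, or roughly to its square root for
certain graphical models \cite{LLS}, and changing edge weights by factors
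$1+o(1)$ can change the order of a mixing time \cite{HP}. Our proof borrows
several ideas. Bounding gradients of a heat kernel by the entropy it
dissipates is a known technique, used for harmonic functions in \cite{BDKY}
and for electrical flows in \cite{GNS}. For diffusions, relative entropy
comparisons of two transition laws are given in \cite{BRS}. We read a
reversible path in both directions, in the spirit of \cite{LZ}, and we pass
from a gradient bound to a Harnack inequality by varying an exponent, as in
\cite{ATW}.

Section~\ref{sec:rel} sets up the notation and proves the perturbation bound.
Section~\ref{sec:times} compares the two convergence times below the horizon,
and Section~\ref{sec:limit} treats the range beyond it. The examples are in
Section~\ref{sec:ex}.

\section{Relative adaptation of reversible kernels}\label{sec:rel}

Let $\X$ be a standard Borel space, and let $P_\theta$, $\theta\in\Theta$, be
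a measurable family of Harris ergodic kernels on $\X$, all \emph{reversible}
with respect to $\pi$. Write $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$ and
\[
  M_\eps(x,\theta)=\inf\{m\ge1:\|P_\theta^m(x,\cdot)-\pi\|\le\eps\}.
\]
An adaptive algorithm is a process $(X_n,\theta_n)$, adapted to a filtration
$(\G_n)$ with $\G_0$ trivial, such that
$\Prob(X_{n+1}\in\cdot\mid\G_n)=P_{\theta_n}(X_n,\cdot)$. Let $A_n^{(m)}$ be
the conditional law of $X_{n+m}$ given $\G_n$. The frozen and adaptive
convergence times at iteration $n$ are
\[
  M_\eps(n)=M_\eps(X_n,\theta_n),\qquad
  M^A_\eps(n)=\inf\{m\ge1:\|A_n^{(m)}-\pi\|\le\eps\}.
\]
If $\theta_n$ records everything that the algorithm remembers, then
$M^A_\eps(n)$ is the quantity $M^A_\eps(X_n,\theta_n)$ of \cite{LR}. We also
write $M^A_\eps(x,\theta)$ for $M^A_\eps(0)$ when
$(X_0,\theta_0)=(x,\theta)$.

\begin{defi}[Relative adaptation]
For kernels $P$ and $Q$, let $\rho(P,Q)\in[0,\infty]$ be the infimum of all
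$R\ge0$ such that
\[
  P(x,\cdot)\le(1+R)\,Q(x,\cdot)\quad\text{and}\quad
  Q(x,\cdot)\le(1+R)\,P(x,\cdot)\qquad\text{for all }x.
\]
We denote by $R_n$ any $\G_n$-measurable upper bound for
$\rho(P_{\theta_{n-1}},P_{\theta_n})$.
\end{defi}

\begin{defi}[Entropy parameter]
Let $J_\theta(x,\cdot)$ be $P_\theta(x,\cdot)$ conditioned on leaving $x$.
Let $H(x,\theta)\in[1,\infty]$ be the infimum of all $H\ge1$ such that
$\delta_x\le e^H\pi$ or $J_\theta(x,\cdot)\le e^H\pi$. Put
$H_n=H(X_n,\theta_n)$.
\end{defi}

\begin{remark}\label{rem:mix}
We always have $\sup_x\|P(x,\cdot)-Q(x,\cdot)\|\le\rho(P,Q)$. Suppose that
$P_\theta=\int K_z\,q_\theta(dz)$ is a mixture of fixed kernels. If
$q_\theta$ and $q_{\theta'}$ agree up to a factor $1+R$, then
$\rho(P_\theta,P_{\theta'})\le R$. This covers the selection probabilities of
a random scan sampler, and the increment distribution of a Random Walk
Metropolis algorithm.
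\end{remark}

\begin{remark}\label{rem:H}
On a countable space, $H(x,\theta)\le1\vee\log(1/\pi(x))$. For a Metropolis
kernel with target density $\pi$, symmetric proposal density $q_\theta$ and
acceptance probability $a_\theta(x)$, the density of $J_\theta(x,\cdot)$ with
respect to $\pi$ is at most $\sup q_\theta/(a_\theta(x)\pi(x))$. So $H$
depends only logarithmically on these quantities.
\end{remark}

The following lemma is the main estimate of the paper. It does not assume
laziness, so it also applies to nearly periodic kernels.

\begin{lemma}\label{lem:grad}
Let $P$ and $Q$ be $\pi$-reversible with $\rho(P,Q)\le R<\infty$, and let
$P_u=(1-u)P+uQ$ for $u\in[0,1]$. Let $\mu\le e^H\pi$ be a probability
measure, where $1\le H<\infty$. Fix $m\ge0$ and a measurable set $B$, and put
$F(u)=\mu P_u^m(B)$. Then either $F\equiv0$, or $F>0$ on $[0,1]$ and
\begin{equation}\label{eq:grad}
  |F'|\;\le\;40\,R\,F\Big(\lambda H+\frac1\lambda\log\frac1F\Big)
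  \qquad\text{for every }\lambda\in(0,1].
\end{equation}
\end{lemma}

\begin{proof}
The dichotomy holds because the measures $\mu P_u^m$ are equivalent. Assume
that $F>0$, $R>0$ and $m\ge1$. Fix $u$, and put $\ell=\log(1/F(u))$ and
$\nu(dx,dy)=\pi(dx)P_u(x,dy)$. The measure $\nu$ is symmetric. Since
$|Q-P|\le R\,(P\wedge Q)\le RP_u$, we can write
\[
  \pi(dx)(Q-P)(x,dy)=R\,s(x,y)\,\nu(dx,dy),
\]
with $s$ symmetric and $|s|\le1$. Both marginals of $s\nu$ vanish. Define
\[
  h_k=P_u^k\frac{d\mu}{d\pi},\qquad
  g_k=\frac{P_u^{m-k}\mathbf 1_B}{F(u)},\qquad 0\le k\le m.
\]
These functions are bounded, $h_k$ is the density of $\mu P_u^k$, and
$\pi(h_kg_k)=1$. The product rule gives
\begin{equation}\label{eq:duhamel}
  \frac{F'(u)}{F(u)}=R\sum_{k=0}^{m-1}I_k,\qquad
  I_k=\int s(x,y)\,h_k(x)\,g_{k+1}(y)\,d\nu .
\end{equation}

\emph{Step 1: entropy bounds in both directions of time.}
For $p,q\ge0$ let $\Delta(p,q)=(\sqrt p-\sqrt q)^2$, and set
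\[
  \alpha_k=\int h_k(x)\,\Delta\big(g_{k+1}(y),g_k(x)\big)\,d\nu,\qquad
  \beta_k=\int g_{k+1}(y)\,\Delta\big(h_k(x),h_{k+1}(y)\big)\,d\nu .
\]
The inequality $\Delta(p,q)\le p\log(p/q)-p+q$ yields
\begin{align*}
  \alpha_k&\le\pi(h_{k+1}g_{k+1}\log g_{k+1})-\pi(h_kg_k\log g_k),\\
  \beta_k&\le\pi(h_kg_k\log h_k)-\pi(h_{k+1}g_{k+1}\log h_{k+1}).
\end{align*}
Here $\pi(h_mg_m\log g_m)=\ell$ and $\pi(h_0g_0\log h_0)\le H$. By Jensen's
inequality, $\mu(g_0\log g_0)\ge0$ and $\pi(h_mg_m\log(h_mg_m))\ge0$. Summing
over $k$, we obtain
\begin{equation}\label{eq:budgets}
  \sum_k\alpha_k\le\ell,\qquad \sum_k\beta_k\le H+\ell .
\end{equation}

\emph{Step 2: a single term.}
From $|p-q|\le2\sqrt{q\Delta(p,q)}+\Delta(p,q)$ we get
\begin{equation}\label{eq:elem}
  r|p-q|\le\lambda r^2q+\frac2\lambda\Delta(p,q),\qquad r\in[0,1].
\end{equation}
As $s\nu$ has zero marginals, we may replace $g_{k+1}(y)$ by
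$g_{k+1}(y)-g_k(x)$ in $I_k$. Then \eqref{eq:elem} with $r=1$ gives
\begin{equation}\label{eq:single}
  |I_k|\le\lambda+2\alpha_k/\lambda .
\end{equation}

\emph{Step 3: two consecutive terms.}
For $1\le k\le m-1$, abbreviate
\[
  a=h_{k-1}(x),\quad a'=h_k(y),\quad
  b_-=g_{k-1}(x),\quad b=g_k(y),\quad b_+=g_{k+1}(x),
\]
and let $w=a\wedge a'$. By the symmetry of $\nu$,
\[
  \int a\,\Delta(b,b_-)\,d\nu=\alpha_{k-1},\quad
  \int a'\Delta(b_+,b)\,d\nu=\alpha_k,\quad
  \int b\,\Delta(a,a')\,d\nu=\beta_{k-1}.
\]
Exchanging $x$ and $y$ in $I_k$ gives $I_{k-1}+I_k=\int s\,(ab+a'b_+)\,d\nu$.
We may subtract $ab_-$, which depends only on $x$, and $a'b$, which depends
only on $y$. Hence
\begin{equation}\label{eq:three}
  I_{k-1}+I_k=\int s\,\big[(a-w)(b-b_-)+(a'-w)(b_+-b)+w(b_+-b_-)\big]\,d\nu .
\end{equation}
Let $r=(a-w)/a$, with $0/0=0$, and note that $ar^2\le4\Delta(a,a')$. By
\eqref{eq:elem} with $q=b$, the first term of \eqref{eq:three} has modulus at
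most $4\lambda\beta_{k-1}+2\alpha_{k-1}/\lambda$. In the same way, using
$(a'-w)/a'$ in place of $r$, the second has modulus at most
$4\lambda\beta_{k-1}+2\alpha_k/\lambda$.

In the third term, $b_+-b_-$ depends only on $x$. Let
$\bar r(x)=\int r\,P_u(x,dy)$. Since $w=a(1-r)$ and $\int s\,P_u(x,dy)=0$ for
$\pi$-almost every $x$,
\[
  \Big|\int s\,w\,P_u(x,dy)\Big|\le a\min\{\bar r,1-\bar r\}
  \le2a\bar r(1-\bar r)=2\bar r\int w\,P_u(x,dy).
\]
So, by \eqref{eq:elem} with $q=b_-$, the third term has modulus at most
\[
  2\int w\,\bar r\,|b_+-b_-|\,d\nu\le
  2\lambda\int w\,\bar r^2b_-\,d\nu
  +\frac4\lambda\int w\,\Delta(b_+,b_-)\,d\nu .
\]
The last integral is at most $2\alpha_{k-1}+2\alpha_k$, because
$\Delta(b_+,b_-)\le2\Delta(b_+,b)+2\Delta(b,b_-)$. For the other one, use
$w\le a$, Jensen's inequality, and $b_-\le2b+2\Delta(b,b_-)$:
\[
  \int w\,\bar r^2b_-\,d\nu\le\int a\,r^2b_-\,d\nu
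  \le8\beta_{k-1}+2\alpha_{k-1}.
\]
Adding the three bounds and using $\lambda\le1$, we find
\begin{equation}\label{eq:pair}
  |I_{k-1}+I_k|\le24\lambda\beta_{k-1}+14(\alpha_{k-1}+\alpha_k)/\lambda .
\end{equation}

Finally, split the sum in \eqref{eq:duhamel} into disjoint consecutive pairs
and at most one single term. By \eqref{eq:budgets}, \eqref{eq:single} and
\eqref{eq:pair}, its modulus is at most
$\lambda+24\lambda(H+\ell)+14\ell/\lambda\le40(\lambda H+\ell/\lambda)$.
\end{proof}

\begin{prop}\label{prop:frozen}
Let $P=P_\theta$ and $Q=P_{\theta'}$ satisfy $\rho(P,Q)\le R<\infty$, and let
$x\in\X$ and $m\ge0$.
\begin{itemize}
\item[(i)] $\|P^m(x,\cdot)-Q^m(x,\cdot)\|\le60R\sqrt{H(x,\theta)\wedge m}$.
\item[(ii)] If $\delta_x\le e^H\pi$ with $1\le H<\infty$, then for every set
$B$ and all $q,\lambda\in(0,1]$,
\[
  Q^m(x,B)^{q}\le e^{40R\lambda H}\,P^m(x,B)^{q'},\qquad
  q'=q\,e^{-40R/\lambda}.
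\]
\end{itemize}
\end{prop}

\begin{proof}
(i) The relative entropy of $Q(y,\cdot)$ with respect to $P(y,\cdot)$ is at
most the $\chi^2$ divergence, which is at most $R^2$. The chain rule and
Pinsker's inequality therefore bound the distance by $R\sqrt m$. It remains
to prove the bound with $H=H(x,\theta)<\infty$.

Take $\lambda=H^{-1/2}$ in \eqref{eq:grad}, use $F\log(1/F)\le1/e$, and
integrate over $u$. This gives
\begin{equation}\label{eq:warm}
  \sup_k\|\mu P^k-\mu Q^k\|\le55R\sqrt H\qquad\text{whenever }\mu\le e^H\pi .
\end{equation}
If $\delta_x\le e^H\pi$, we are done. Otherwise
$J_\theta(x,\cdot)\le e^H\pi$. Let $\omega$ and $\omega'$ be the restrictions
of $P(x,\cdot)$ and $Q(x,\cdot)$ to $\X\setminus\{x\}$, with masses $a$ and
$a'$. Under $P$, the time and the destination of the first move have joint
law $(1-a)^{k-1}\omega(dy)$, $k\ge1$, and similarly under $Q$. The two laws
have a common part of mass at least
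\[
  \frac{(\omega\wedge\omega')(\X)}{a\vee a'}\ge\frac1{1+R}.
\]
Consider the process which follows $P$ up to and including its first move,
and $Q$ afterwards. Its law at time $m$ is thus within $R$ of
$Q^m(x,\cdot)$. The destination of its first move has law
$J_\theta(x,\cdot)$, independently of the time of the move. So by
\eqref{eq:warm} its law is also within $55R\sqrt H$ of $P^m(x,\cdot)$.

(ii) Apply Lemma~\ref{lem:grad} with $\mu=\delta_x$; the case $F\equiv0$ is
trivial. Put $q(u)=q\,e^{-40R(1-u)/\lambda}\le1$. By \eqref{eq:grad},
\[
  \frac{d}{du}\big(q(u)\log F(u)\big)
  =q(u)\Big(\frac{F'}{F}-\frac{40R}{\lambda}\log\frac1F\Big)\le40R\lambda H .
\]
Now integrate from $0$ to $1$.
\end{proof}

\section{Relation between the two convergence times}\label{sec:times}

Proposition~\ref{prop:frozen}(i) bounds the effect of one change of parameter
on the law at any later time. Each adaptation therefore has to be paid for
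only once, whereas coupling pays for it at every subsequent step.

\begin{thm}\label{thm:shadow}
For every adaptive algorithm and all $n\ge0$ and $m\ge1$, almost surely
\begin{equation}\label{eq:shadow}
  \big\|A_n^{(m)}-P_{\theta_n}^m(X_n,\cdot)\big\|\;\le\;
  60\sum_{k=n+1}^{n+m-1}\E\big[R_k\sqrt{H_k\wedge m}\;\big|\;\G_n\big].
\end{equation}
In particular, suppose that $R_k\le R$ and $H_k\le H$ for all $k$. For
$\eta>0$, let
\[
  L=\max\Big\{\frac{\eta}{60R\sqrt H},\ \Big(\frac{\eta}{60R}\Big)^{2/3}\Big\}.
\]
Then $M^A_{\eps+\eta}(n)\le M_\eps(n)$ whenever $M_\eps(n)\le L$, and
$M_{\eps+\eta}(n)\le M^A_\eps(n)$ whenever $M^A_\eps(n)\le L$.
\end{thm}

\begin{proof}
Let $N=n+m$, fix a set $B$, and put $Z_k=P_{\theta_k}^{N-k}(X_k,B)$. Then
$Z_n=P_{\theta_n}^m(X_n,B)$ and $Z_N=\mathbf 1_B(X_N)$. Also
$Z_{k-1}=\E[P_{\theta_{k-1}}^{N-k}(X_k,B)\mid\G_{k-1}]$. Hence
\[
  \E[Z_N-Z_n\mid\G_n]=\sum_{k=n+1}^{N-1}
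  \E\big[P_{\theta_k}^{N-k}(X_k,B)-P_{\theta_{k-1}}^{N-k}(X_k,B)
  \;\big|\;\G_n\big].
\]
Apply Proposition~\ref{prop:frozen}(i) to each term, and take the supremum
over $B$ in a countable generating algebra. This proves \eqref{eq:shadow}.
Under the uniform bounds, its right side is at most
$60mR\sqrt{H\wedge m}\le\eta$ for every $m\le L$, which gives the last claim.
\end{proof}

We deduce a version of \cite[Theorem~3.3]{LR} which keeps track of the rate
of growth. It also gives an ergodic theorem inside the \texttt{AdapFail}
class.

\begin{cor}\label{cor:graded}
Let $(\kappa_n)$ be a positive nonincreasing sequence with
$\E[R_n\sqrt{H_n}]\le\kappa_n$. The following conditions are equivalent.
\begin{itemize}
\item[(i)] $\kappa_nM_\eps(n)\to0$ in probability, for every $\eps>0$.
\item[(ii)] $\kappa_nM^A_\eps(n)\to0$ in probability, for every $\eps>0$.
\end{itemize}
If they hold, then for all $0<\eta<\eps$,
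\begin{equation}\label{eq:sandwich}
  \Prob\big(M_{\eps+\eta}(n)\le M^A_\eps(n)\le M_{\eps-\eta}(n)\big)\to1,
\end{equation}
and $\|\mathcal L(X_n)-\pi\|\to0$. If in addition $\inf_nn\kappa_n>0$, then
$n^{-1}\sum_{k\le n}f(X_k)\to\pi(f)$ in $L^2$ for every bounded $f$.
\end{cor}

\begin{proof}
If $m_n$ are positive integers with $m_n\kappa_n\to0$, then
\eqref{eq:shadow} gives
\[
  \E\max_{m\le m_n}\big\|A_n^{(m)}-P_{\theta_n}^m(X_n,\cdot)\big\|
  \le60\,m_n\kappa_n\to0 .
\]
Under (i), for each $\eps$ we can choose such a sequence with
$\Prob(M_\eps(n)>m_n)\to0$. It follows that
$M^A_{\eps+\eta}(n)\le M_\eps(n)$ with probability tending to one. Under
(ii), the same holds with $M$ and $M^A$ exchanged. This proves the
equivalence and \eqref{eq:sandwich}.

Now fix $\eps$ and take $m_n$ as under (i). For large $N$, let $n=n(N)$ be
the largest integer with $n+m_n\le N$. Then $n\to\infty$ and
$m_n\le N-n\le m_{n+1}$. Since $\|P_\theta^m(x,\cdot)-\pi\|$ is nonincreasing
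in $m$,
\[
  \E\big\|A_n^{(N-n)}-\pi\big\|
  \le60\,m_{n+1}\kappa_{n+1}+\eps+\Prob(M_\eps(n)>m_n)=\eps+o(1).
\]
This proves ergodicity. If $|f|\le1$ and $\pi(f)=0$, it also gives
$|\E f(X_j)f(X_N)|\le2\eps+o(1)$, uniformly in $j\le n(N)$. When
$\inf_nn\kappa_n>0$ we have $m_n=o(n)$, so $n(N)/N\to1$. The second moment of
the average of $f$ then has upper limit at most $2\eps$.
\end{proof}

\begin{remark}
The bound involving $H$ is false without reversibility. On the cycle with
$m+1$ points, let $P_\theta$ move one step clockwise with probability
$\theta$ and hold otherwise, and take $\theta_k=1/2+km^{-7/5}$ for $k\le m$.
Then $R=O(m^{-7/5})$ and $H=O(\log m)$, so $mR\sqrt H\to0$. However, the mean
displacements of the adaptive and frozen chains differ by about $m^{3/5}/2$,
while their standard deviations are at most $\sqrt m$. The distance between
their laws at time $m$ therefore tends to one.
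\end{remark}

\begin{remark}
Gaussian proposals with different covariances have unbounded density ratios,
so Remark~\ref{rem:mix} does not apply to them directly. Suppose however that
$P_{\theta_{k-1}}$ and $P_{\theta_k}$ are uniformly within total variation
distance $\eta$ of two other reversible kernels. The proof of
\eqref{eq:shadow} then allows us to compute $R_k$ and $H_k$ from those
kernels, at the cost of adding $2m\eta$ for this value of $k$. For Gaussian
increments, one can condition both laws on a common centred ellipsoid of
probability at least $1-\eta$.
\end{remark}

\section{A speed limit beyond the horizon}\label{sec:limit}

In this section $\X$ is finite, $\pi$ is positive, and
$H=1\vee\log(1/\min_x\pi(x))$. Fix the initial parameter $\theta$, and define
\[
  T=\max_xM_{1/4}(x,\theta),\qquad T^A=\max_xM^A_{1/4}(x,\theta).
\]

\begin{thm}\label{thm:limit}
There is a universal constant $C$ with the following property. Suppose that
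$T^A<\infty$, and that $R_n\le R$ for all $n$ and all starting states, where
$0<R<\infty$. Then, with $V=RT^A$,
\[
  T\;\le\;T^A\exp\big\{C\big(1+V+H\min\{V^2,1\}\big)\big\}.
\]
\end{thm}

\begin{proof}
Write $P=P_\theta$ and $m_x=M^A_{1/4}(x,\theta)\le T^A$.

\emph{Case 1: $V\le1/40$.}
Start the algorithm at $x$, let $m=m_x$, and fix $B\subseteq\X$. Put
\[
  \lambda=40V,\qquad q_k=e^{-(m-k)/T^A},\qquad
  Z_k=P_{\theta_k}^{m-k}(X_k,B)^{q_k}.
\]
Since $q_{k-1}=q_ke^{-40R/\lambda}$, Proposition~\ref{prop:frozen}(ii) gives
\[
  Z_k\le e^{40R\lambda H}P_{\theta_{k-1}}^{m-k}(X_k,B)^{q_{k-1}} .
\]
As $q_{k-1}\le1$, Jensen's inequality yields
$\E[Z_k\mid\G_{k-1}]\le e^{40R\lambda H}Z_{k-1}$. Iterating, and using
$q_0\ge1/3$, we obtain
\begin{equation}\label{eq:harnack}
  \Prob(X_m\in B)\le e^{K}P^m(x,B)^{1/3},\qquad K=1600V^2H .
\end{equation}
Take $\eta=(12e^K)^{-3}$ and $B=\{y:P^m(x,y)<\eta\pi(y)\}$. Then
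$P^m(x,B)\le\eta$, so \eqref{eq:harnack} and the definition of $m_x$ give
$\pi(B)\le1/4+1/12=1/3$. Consequently
\[
  P^{T^A}(x,\cdot)\ge\eta\,\nu_x,\qquad\text{where }
  \nu_x=(\pi|_{B^c})P^{T^A-m}.
\]
Each $\nu_x$ is dominated by $\pi$ and has mass at least $2/3$, so any two of
them have a common part of mass at least $1/3$. Hence $P^{T^A}$ contracts
total variation distances by the factor $1-\eta/3$. It follows that
$T\le\lceil6/\eta\rceil T^A$, as required.

\emph{Case 2: $V>1/40$.}
It suffices to show that $T\le T^Ae^{V+C'H}$ for a universal $C'$. Let
$N=|\X|\le e^H$ and $c=e^{-V-2H}/(12T^A)$. Form an undirected graph on $\X$,
with loops allowed, by joining $x$ and $y$ when $\pi(x)P(x,y)\ge c$.

For $k\le T^A$ we have $P_{\theta_k}\le e^VP$. So the probability that the
algorithm uses a non-edge in its first $T^A$ steps is at most
$T^ANe^{V}ce^{H}\le1/12$. Therefore the set $S_x$ of endpoints of walks of
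length $m_x$ from $x$ satisfies $\pi(S_x)\ge11/12-1/4=2/3$. Any two such sets
meet, so the graph is connected. If it were bipartite, the class $U$
containing $S_x$ would satisfy
\[
  \tfrac23\le\pi(U)\le\pi(U^c)+\sum_{y,z\in U}\pi(y)P(y,z)
  \le\tfrac13+N^2c\le\tfrac5{12},
\]
which is impossible. Thus every vertex lies on a closed walk of odd length at
most $2N$.

Let $P\phi=\xi\phi$, with $\pi(\phi)=0$ and $\pi(\phi^2)=1$, and choose $x$
with $|\phi(x)|\ge1$. A path from $x$ to a point where $\phi$ has the
opposite sign contains an edge with $|\phi(y)-\phi(z)|\ge1/N$. Along the odd
closed walk at $x$, the alternating sum of the terms $\phi(y)+\phi(z)$ equals
$2\phi(x)$, so some edge has $|\phi(y)+\phi(z)|\ge1/N$. Since
\[
  1\mp\xi=\frac12\sum_{y,z}\pi(y)P(y,z)\big(\phi(y)\mp\phi(z)\big)^2,
\]
we get $|\xi|\le\xi_*:=1-c/(2N^2)$. The spectral bound
$\|P^k(x,\cdot)-\pi\|\le\frac12\xi_*^k\,\pi(x)^{-1/2}$ now gives
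$T\le\lceil24(H+1)e^{V+4H}T^A\rceil$.
\end{proof}

\begin{remark}
The number $V$ bounds the total adaptation carried out before convergence. To
beat the initial kernel by a factor $e^{t}$, where $t$ is large and $t\le H$,
an algorithm needs $V$ at least of order $\sqrt{t/H}$. When $t$ exceeds a
large multiple of $H$, it needs $V$ at least of order $t$.
\end{remark}

\section{Examples}\label{sec:ex}

Our main example couples many copies of the two-state chain in
\cite[Example~4.1]{LR}. It exploits the familiar fact that state-dependent
tuning biases that chain; see \cite[Section~2]{AT}.

\begin{example}\label{ex:cube}
Fix integers $d$ and $\tau\ge20d$, and $\gamma\in(0,1/20]$ with
$\gamma^2d\ge10^5$. For $\theta\in[-1,1]^d$, define a kernel $K_\theta$ on
$\{-1,1\}^d$ as follows. With probability $1/(100\tau)$ it \emph{restarts}
from a uniformly chosen point. Otherwise it flips at most one coordinate,
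choosing coordinate $i$ with probability $(1-\gamma\theta(i))/\tau$. Writing
$Y_n$ for the state, we adapt by the running average
\begin{equation}\label{eq:rule}
  \theta_0=0,\qquad \theta_{n+1}=(1-1/\tau)\,\theta_n+Y_n/\tau .
\end{equation}
Let $G=\{y:\sum_iy(i)\ge\gamma d/14\}$. A second kernel $K'_\theta$ acts on
$\{-1,1\}^d\times\{0,1\}$. It moves the first component by $K_\theta$. It
redraws the last bit uniformly if the step is a restart which begins or ends
in $G$, and otherwise leaves that bit unchanged.

Both kernels are symmetric and ergodic, so $\pi$ is uniform and we may take
$H\le d$. Each coordinate of $\theta_n$ changes by at most $2/\tau$ per step,
and the holding weight exceeds $0.9$. By Remark~\ref{rem:mix}, we may take
$R_n=3\gamma/\tau$.
\end{example}

\begin{prop}\label{prop:cube}
In Example~\ref{ex:cube}, the following hold.
\begin{itemize}
\item[(i)] Every $K_\theta$ has $T\le200\tau$. Yet the algorithm
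\eqref{eq:rule}, started at $(1,\dots,1)$, has $M^A_{1/2}(0)=\infty$.
\item[(ii)] Every $K'_\theta$ has $T\ge25\tau e^{\gamma^2d/392}$. Yet the
algorithm which applies \eqref{eq:rule} until the second restart, and then
stops adapting, has $T^A\le2000\tau$.
\end{itemize}
\end{prop}

\begin{proof}
By Hoeffding's inequality, the uniform measure of $G$ is at most
$p:=e^{-\gamma^2d/392}$. We first show that the adaptation drives $Y_n$
into~$G$.

Condition on the restart times, and count steps from one of them up to just
before the next. Put $\delta=1/\tau$ and
\[
  S_k=\frac1d\sum_iY_k(i),\qquad U_k=\frac1d\sum_iY_k(i)\theta_k(i).
\]
At a restart the new state is uniform and independent of the parameter, so
$S_0$ and $U_0$ have $L^2$ norms at most $d^{-1/2}$. Given the past,
$Y_{k+1}(i)$ has mean $Y_k(i)(1-2\delta+2\delta\gamma\theta_k(i))$, and
$\theta_{k+1}$ is known. Hence
\begin{align*}
  S_{k+1}&=(1-2\delta)S_k+2\delta\gamma U_k+\xi_{k+1},\\
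  U_{k+1}&\ge(1-2\delta)\big((1-\delta)U_k+\delta\big)-2\delta\gamma+\xi'_{k+1}
  \;\ge\;(1-3\delta)U_k+\tfrac35\delta+\xi'_{k+1},
\end{align*}
where $\xi$ and $\xi'$ are martingale differences. Their variances are at
most $5\delta/d$, because a flip has probability at most $1.05\,d\delta$ and
changes either average by at most $2/d$. Iterating the second line gives
\[
  U_k\ge u_k+W_k,\qquad u_k=\tfrac15\big(1-(1-3\delta)^k\big),\qquad
  \|W_k\|_2\le\frac{1+\sqrt{5/3}}{\sqrt d}\le\frac3{\sqrt d}.
\]
Substituting this into the first line and iterating gives
\begin{equation}\label{eq:S}
  S_k\ge2\delta\gamma\sum_{j<k}(1-2\delta)^{k-1-j}u_j+W'_k,\qquad
  \|W'_k\|_2\le\frac{1+3\gamma+\sqrt{5/2}}{\sqrt d}\le\frac3{\sqrt d}.
\end{equation}
For $k\ge2\tau$, the last $\tau$ terms of the sum contribute at least
$\frac\gamma5(1-e^{-3})(1-e^{-2})\ge\gamma/7$. By Chebyshev's inequality,
\begin{equation}\label{eq:inG}
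  \Prob(Y_k\notin G)\le\frac{9\cdot14^2}{\gamma^2d}\le0.02 .
\end{equation}
The same calculation applies before the first restart if we start from
$(1,\dots,1)$. In that case $U_0=0$ and $S_0=1$, so the right side of
\eqref{eq:S} gains the term $(1-2\delta)^k$. For $k\le2\tau$ this is at least
$0.9^{40}\ge\gamma/7$. Thus \eqref{eq:inG} then holds for all $k$.

(i) A frozen chain is stationary after its first restart, so $T\le200\tau$.
For the adaptive chain at any time $n$, the probability of a restart in the
last $2\tau$ steps is at most $0.02$. Therefore $\Prob(Y_n\in G)\ge0.96$,
whereas $p<0.01$.

(ii) Start a frozen chain with a uniform first component and last bit $0$.
The first component remains uniform, so each step changes the bit with
probability at most $p/(100\tau)$. At time $T$ the bit must equal $1$ with
probability at least $1/4$. Hence $T\ge25\tau/p$.

For the adaptive chain, let $\zeta_1<\zeta_2$ be the first two restart times.
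Given the event $\{Y_{\zeta_2-1}\in G,\ \zeta_2\le2000\tau\}$, the state at
time $\zeta_2$ is uniform and independent of $\zeta_2$ and of the final
parameter. So the state at time $2000\tau$ is also uniform given this event.
We have $\Prob(\zeta_2-\zeta_1\le2\tau)\le0.02$ and $\E\zeta_2=200\tau$. By
\eqref{eq:inG} and Markov's inequality, the event fails with probability at
most $0.02+0.02+0.1<1/4$, whatever the starting state.
\end{proof}

\begin{remark}
Take $\gamma^2d=10^5$ in part (i). Then $TR\sqrt H$ is bounded by a universal
constant, and the algorithm never converges. Since any $\tau\ge20d$ is
allowed, both terms in the horizon $L$ of Theorem~\ref{thm:shadow} have the
right order; the second corresponds to $\tau=20d$. In part (ii) we have
$V\le6000\gamma$ and $T/T^A\ge e^{\gamma^2d/392}/80$. So the term
$H\min\{V^2,1\}$ in Theorem~\ref{thm:limit} is attained up to a constant
factor, even against the best kernel in the family.
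\end{remark}

\begin{example}
Let $P_\theta$ on $\{0,1\}$ change state with probability $\theta$, so that
$H=1$. This family gives two further sharpness statements.

First, let $R\le1/4$ and $t\ge1$, and take
$\theta_n=\min\{(1+R)^ne^{-t}R,\,R\}$. Then $T\ge e^t/(4R)$. The parameter
reaches $R$ within $\lceil2t/R\rceil$ steps, so $T^A=O(t/R)$. Thus $V=O(t)$,
while $T/T^A$ is at least of order $e^t/t$. The term $V$ in
Theorem~\ref{thm:limit} is therefore needed as well.

Second, let $\varphi$ be a Lipschitz function on $[1,2]$ which equals $1$ at
the endpoints and exceeds $1$ in between. For large $j$ and
$2^j\le n<2^{j+1}$, take $\theta_n=1/n$ if $X_{2^j}=0$, and
$\theta_n=\varphi(n2^{-j})/n$ otherwise. Then $R_n=O(1/n)$ and
$M_\eps(n)=O(n)$. The probability that $X_{2^{j+1}}\ne X_{2^j}$ tends to
$p_0=3/8$ from state $0$, and to some $p_1>p_0$ from state $1$. So
$\Prob(X_{2^j}=0)\to p_1/(p_0+p_1)>1/2$, and the algorithm is not ergodic.
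Hence convergence to zero in Corollary~\ref{cor:graded}(i) cannot be relaxed
to boundedness. Successive kernels here differ by $D=O(n^{-2})$ in total
variation, so the horizon $D^{-1/2}$ cannot be improved in terms of $D$
alone. This is why we measure adaptation in relative terms.
\end{example}

The improvement over coupling arises when the sampler moves often but mixes
slowly, as in our last example.

\begin{example}
Let $\pi$ have a density on a torus of fixed dimension, bounded above and
away from zero. Run a lazy Random Walk Metropolis algorithm with Student
increments of finite variance and scale $\sigma_n$. Allow any adaptation rule
such that, for constants $a,C>0$,
\[
  n^{-a}\le\sigma_n\le1,\qquad |\log(\sigma_n/\sigma_{n-1})|\le C/n .
\]
Remarks~\ref{rem:mix} and~\ref{rem:H} give $R_n=O(1/n)$ and $H_n=O(\log n)$.
For the uniform target, Fourier series show that the spectral gap is at least
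of order $\sigma_n^2$. Comparison of Dirichlet forms extends this to $\pi$.
Applying the $L^2$ contraction after the first accepted move gives
$M_\eps(n)=O(n^{2a}\log n)$.

By Corollary~\ref{cor:graded}, for every $a<1/2$ the algorithm is ergodic,
satisfies the weak law of large numbers, and has the same convergence times
as its frozen kernels in the sense of \eqref{eq:sandwich}. With the same
estimates, coupling requires $a<1/4$. The value $1/2$ cannot be raised. If
$\pi$ is uniform and $\sigma_n=n^{-a}$ with $a>1/2$, then $X_n$ converges
almost surely and the law of large numbers fails.
\end{example}

\end{document}
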